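# Combining Reduced Cost Dijkstra Calls Linearly Can Be Exponentially Slower Than Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot that plans with Dijkstra's algorithm can account for slip by repeatedly correcting the edge weights with its current labels. Arief, Akarma and Irfan showed that the optimal value is a fixed point of this correction when the reduced costs are nonnegative, and their algorithm DORA uses a fixed number of damped calls per episode. This study bounds the number of calls needed by span methods, which may combine the returned labels linearly in any way. Let $\varepsilon$ be the slip probability and let $\tau$ bound the expected time to the goal. We construct maps with strictly positive reduced costs, and with slips that may lead to distant states, on which $O(\tau)$ sweeps of value iteration suffice but span methods need $\exp(\Omega(\sqrt{\varepsilon\tau}))$ calls. With fewer calls, a method that does not clip negative weights returns a policy of at least twice the optimal cost. A method that clips and has bounded coefficients returns a suboptimal policy on a version of the map with nearly uniform costs. The exponent is tight for evaluating a fixed policy whose costs and reduced costs lie between positive constants. Two further examples treat DORA itself, with clipping. On one map, every preassigned damping schedule fails to converge to the optimal value for almost every slip probability in an interval. On a two lane grid corridor with small lateral slip, any constant damping needs a number of calls linear in the length.

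## I. Introduction

Navigation software plans on a graph of intended moves, although the robot does not always go where it is sent. The stochastic shortest path problem, or SSP, describes the true motion [2]. Value iteration solves it with a number of sweeps that grows with the time to the goal. Dijkstra's algorithm crosses the whole map in one pass, but it ignores slip.

Arief, Akarma and Irfan [1] proposed a way to combine the two. They charge the expected effect of slip to the intended edge, which gives a reduced cost. When the reduced costs are nonnegative, one Dijkstra call with these weights returns an optimal policy. The weights depend on the unknown optimal value, so their algorithm DORA estimates them from its current labels, calls Dijkstra, and takes a damped step. They argue that the number of calls need not grow with the map. Their regret proof assumes that this inner loop has converged, and they leave the finite loop open.

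One might expect a better step rule, such as momentum or Anderson acceleration, to close this gap. We show that in general it cannot. The reason is that $k$ calls reveal only the first $k$ Taylor coefficients of the value as a function of the slip probability, expanded at zero slip. Reaching the true slip probability is then a problem of analytic continuation along a thin ellipse, which is exponentially expensive.

The paper makes three contributions.

1. We prove that span methods need $\exp(\Omega(\sqrt{\varepsilon\tau}))$ calls on general maps with strictly positive reduced costs (Proposition 1). For fixed $\varepsilon$, this gives maps with $n$ states that need $\Omega(n/\log^4 n)$ calls but only $O(\log^2 n)$ value iteration sweeps. The loss is a factor of two for runs without clipping. For clipped runs with bounded coefficients, it is a constant fraction of a small cost variation.
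2. We give a span method that attains this exponent when evaluating a fixed policy whose reduced costs are bounded away from zero (Proposition 2).
3. We show that DORA itself can fail to converge under any preassigned damping schedule (Proposition 3). With constant damping, it can need linearly many calls even in the grid model of [1] (Proposition 4).

Section II discusses earlier work and Section III defines the oracle model. Section IV gives the two bounds, and Section V gives the examples for DORA. Sections VI and VII discuss their scope and conclude. The longer computations are in the Appendix.

## II. Related Work

### A. Shortest Path Search as an Oracle

Label setting is exact for SSPs under causality conditions [3], [4], and narrow band methods extend it to some non-causal problems [5]. These methods evaluate the stochastic Bellman equation inside the search. DORA instead treats a deterministic search as a black box.

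Without clipping, its update is the undiscounted form of operator splitting value iteration, due to Rakhsha, Wang, Ghavamzadeh and Farahmand [6], with the determinized map as the approximate model. The guarantee in [6] requires a model error that is small relative to the inverse horizon. This corresponds to small $\varepsilon\tau$. We study what acceleration can achieve beyond that regime.

### B. Lower Bounds under a Span Condition

The closest lower bounds are those of Goyal and Grand-Clément [7] and Lee and Ryu [8]. They concern linear combinations of Bellman updates and use chains on which information advances one state per step. At constant accuracy these bounds are linear in the horizon, and value iteration attains them. The same idea gives only $\Omega(\varepsilon\tau)$ Dijkstra calls, as we note in Section IV-B.

Krylov methods can stagnate on general matrices [9]. Here the matrix must come from two nearby transition kernels, and the horizon must remain short. We know of no earlier superpolynomial lower bound in the horizon for accelerated operator splitting.

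### C. Analytic Continuation

The link between polynomial iterations and conformal maps is classical [10], [11]. Our upper bound is an Euler summation method in the sense of [10]. The exponential cost of continuation along a strip appears in Barvinok's interpolation method [12] and is quantified by Trefethen [13]. Nacu and Peres [14] relate analyticity in the bias of a coin to exponential tails of a stopping time. Realizing complex eigenvalues of stochastic matrices through polygons goes back to Dmitriev and Dynkin [15]. Our contribution is to realize the continuation obstacle by a navigation problem that satisfies the reduced cost condition.

## III. Problem Formulation

We follow [1] and assume that the costs are known exactly. A map is a finite SSP with start $s_0$, absorbing goal $g$ and positive costs $c(s,a)$. Each action has an intended successor $\sigma(s,a)$, and

$$P(\cdot\mid s,a)=(1-\varepsilon)\,\delta_{\sigma(s,a)}+\varepsilon R(\cdot\mid s,a),\qquad 0<\varepsilon\le \tfrac12 .$$

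The goal is reachable from every state by intended moves. The slip kernel $R$ is arbitrary except in Section V-B. We write $V^\star$ for the optimal value and $J^\pi$ for the value of a policy $\pi$.

A label vector $d$, with $d(g)=0$, defines the weights

$$w_d(s,a)=c(s,a)+\varepsilon\Big(\sum_{s'}R(s'\mid s,a)\,d(s')-d(\sigma(s,a))\Big).$$

The reduced costs of [1] are $w^\star=w_{V^\star}$. An oracle call at $d$ runs Dijkstra with the clipped weights $\max(w_d,0)$. It returns the distances $F(d)$ to the goal and a shortest path tree. The inner loop of DORA is

$$d_1=0,\qquad d_{i+1}=(1-\alpha_i)d_i+\alpha_iF(d_i), \tag{1}$$

where [1] uses a constant $\alpha_i=\alpha$. DORA keeps its labels between episodes, so $i$ counts calls over all episodes.

**Definition 1.** A *span method* queries $d_1=0$ and then

$$d_{i+1}=\sum_{j\le i}\lambda_{ij}F(d_j).$$

The real coefficients $\lambda_{ij}$ may depend on the entire map. After $k$ calls, the method returns either the tree of one of its calls or a policy that is greedy for $d_{k+1}$.

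A run is *$\Lambda$-bounded* if $\sum_j|\lambda_{ij}|\le\Lambda$ for all $i$. It is *unclipped* if every queried weight is nonnegative, or if the oracle is replaced by an exact shortest path solver for signed weights.

The signed solver is well defined on our lower bound maps, whose intended moves are acyclic. Span methods include damping, momentum, anchoring, Anderson acceleration and GMRES applied to $F$. DORA is $1$-bounded for every schedule with $\alpha_i\in[0,1]$.

## IV. Method

### A. What the Oracle Reveals

Consider a map with one action per state. Let $\Sigma$ and $R$ be the matrices of intended moves and slips on the states other than $g$. The matrix $\Sigma$ is nilpotent. Put

$$P_q=(1-q)\Sigma+qR,\qquad N=(I-\Sigma)^{-1}(R-\Sigma),\qquad v_i=N^i(I-\Sigma)^{-1}c .$$

Since $I-P_q=(I-\Sigma)(I-qN)$, the value at slip probability $q$ is

$$V_q=(I-P_q)^{-1}c=(I-qN)^{-1}v_0=\sum_{i\ge0}q^iv_i, \tag{2}$$

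where the series converges for small $q$. We have $V^\star=V_\varepsilon$ and $w^\star=(I-\Sigma)V^\star$.

**Lemma 1 (Taylor coefficients).** In an unclipped run, $F(d_1),\dots,F(d_k)$ and $d_{k+1}$ lie in the span of $v_0,\dots,v_{k-1}$. Some run that queries only positive weights obtains this entire span.

*Proof.* Without clipping, $F(d)=(I-\Sigma)^{-1}w_d=v_0+\varepsilon Nd$. The first claim follows by induction. For the second, query $0$ and then $tv_0,tv_1,\dots$, with $t>0$ small enough that all weights are positive. The answers are $v_0$ and $v_0+t\varepsilon v_i$ for $i\ge1$. ∎

### B. The Lower Bound

**Proposition 1 (Exponentially many calls).** There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\in(0,\frac12]$, let $\tau$ be a positive even integer, let $\eta\in(0,4]$, and let $k$ be an integer with

$$1\le k\le c_0\exp\big(\sqrt{\varepsilon\tau}/12\big).$$

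Then some map with at most $(k+2)\tau^2$ states satisfies the following.

1. All costs lie in $[1-\eta/100,\,1+\eta]$ and all reduced costs are at least $0.96$. Every policy reaches $g$ from every state in at most $\tau+1$ expected steps.
2. One oracle call followed by $3\tau$ value iteration sweeps yields an optimal policy.
3. Every unclipped run of a span method with $k$ calls returns a policy $\pi$ with $J^\pi(s_0)\ge V^\star(s_0)+0.47\eta\tau$. For $\eta=4$ this gives $J^\pi(s_0)\ge2V^\star(s_0)$.
4. If $\Lambda\ge1$ and $\eta\le(2\Lambda\tau)^{-k}$, then every $\Lambda$-bounded run with $k$ calls is unclipped, so part 3 applies to it.

Taking $\tau=\Theta(\varepsilon^{-1}\log^2k)$ gives the comparison in terms of $n$ stated in the Introduction.

The map offers a choice between two branches. One becomes expensive after many slips. The other stays cheap, but imitates the first $k$ Taylor coefficients of the expensive one.

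Write $\nu=\sqrt{\varepsilon\tau}$. Every state other than $s_0$ and $g$ will have one action and a level $h\in\{1,\dots,\tau\}$, with $h(g)=0$ and

$$\Sigma h=Rh=h-\mathbf 1. \tag{3}$$

Thus $(I-P_q)h=\mathbf 1$. For every $q\in[0,1]$, the expected time to the goal is $h$, and $I-P_q$ is invertible. In the constructions below, every state of level zero means $g$.

**The ramp.** Let $b=\lceil\varepsilon\tau/2\rceil$. The states are $(r,j)$, with level $1\le r\le\tau$ and counter $0\le j\le b$. The intended move leads to $(r-1,j)$, and a slip leads to $(r-1,\min(j+1,b))$. The cost is $1+\eta$ when $j=b$, and $1$ otherwise. Property (3) holds, and the value of $(\tau,0)$ is $\tau+\eta\Phi(q)$, where

$$\Phi(q)=\sum_{t=0}^{\tau-1}\sum_{i=b}^{t}\binom ti q^i(1-q)^{t-i}. \tag{4}$$

The $b$th slip takes $b/\varepsilon$ steps on average, so

$$\Phi(\varepsilon)\ge\tau-b/\varepsilon\ge\tau/2-1/\varepsilon. \tag{5}$$

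The motion of the counter does not depend on $r$. Hence $V^\star(r,j)-V^\star(r-1,j)$ is the expected cost of one additional final step, and all reduced costs on the ramp are at least $1$.

The ramp alone gives a linear lower bound. After $i$ calls, it agrees with a unit cost copy of itself on all states with $j\le b-i$. The exponential bound needs a second component.

**The rotor.** Let $\Gamma$ be the ellipse

$$\Gamma=\{p\in\mathbb C:\ |p|+|1-p|=1+16/\tau\}.$$

By the triangle inequality, every $p\in\Gamma$ satisfies

$$|p-q|\ge 8/\tau\ \text{ for } q\in[0,1],\qquad |p|\le1+8/\tau,\qquad |p|-\operatorname{Re}p\le16/\tau. \tag{6}$$

The last inequality also holds inside $\Gamma$.

**Lemma 2 (Prescribed pole).** Let $\tau\ge8$ be even and let $p\in\Gamma$. There is a map on $\tau^2$ nongoal states that satisfies (3), a state $o$ of level $\tau$, and a complex vector $x$ such that

$$x(o)=1,\qquad \|x\|_\infty\le1,\qquad (I-\Sigma)x=p\,(R-\Sigma)x .$$

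*Proof.* The states are $(r,m)$, with level $1\le r\le\tau$ and $m\in\mathbb Z_\tau$. Let $o=(\tau,0)$. The intended move leads to $(r-1,m)$. A slip leads to $(\tau,m+X_r)$ with probability $(r-1)/\tau$, and to $g$ otherwise. Here $X_r$ is a random element of $\mathbb Z_\tau$. This gives (3).

Let $\omega=e^{2\pi\mathrm i/\tau}$. The convex hull of the powers of $\omega$ contains the disc of radius $\cos(\pi/\tau)$. We may therefore give $z_r=\mathbb E\,\omega^{X_r}$ any value in that disc. Define

$$\zeta=\frac{1-p}{|1-p|},\qquad \phi_r=\max(2r/\tau-1,0),\qquad x(r,m)=\omega^m\zeta^{r-\tau}\phi_r .$$

The required identity is $x=(1-p)\Sigma x+pRx$, which reads

$$p\,\frac{r-1}{\tau}\,z_r=\zeta^{r-\tau}\big(\phi_r-|1-p|\,\phi_{r-1}\big).$$

For $r\le\tau/2$, take $z_r=0$. For $r>\tau/2$, the equation determines $z_r$, and we must bound its modulus.

Put $\phi=\phi_{r-1}\in[0,1)$ and $t=1/(\tau|p|)$. By (6), $1/(2\tau)\le t\le1/8$. We have $\phi_r=\phi+2/\tau$, $(r-1)/\tau=(1+\phi)/2$ and $1-|1-p|=|p|-16/\tau$. Therefore

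$$|z_r|=\frac{|(1-\phi)\,2t+\phi\,(1-14t)|}{(1-\phi)/2+\phi}\le\max(4t,|1-14t|)\le\max\Big(\frac34,\,1-\frac7\tau\Big).$$

The last quantity is at most $1-5/\tau^2\le\cos(\pi/\tau)$. ∎

We call this map the rotor with pole $p$. Let $y=(R-\Sigma)x$, so that $\|y\|_\infty\le2$ and $(I-P_q)x=(p-q)y$. Given $\beta\in\mathbb C$, assign the costs $c=\mathbf 1+\eta\operatorname{Re}(\beta y)$. Then, for $q\in[0,1]$,

$$V_q=h+\eta\operatorname{Re}\frac{\beta x}{p-q},\qquad w^\star=\mathbf 1+\eta\operatorname{Re}\frac{\beta p\,y}{p-\varepsilon}. \tag{7}$$

The next lemma shows that a mixture of rotors with tiny amplitudes can imitate the ramp.

**Lemma 3 (Imitation).** Suppose $\varepsilon\tau\ge100$ and $k\ge1$. Let $Z=3400e^{16}k\,e^{-\nu/10}$. There are poles $p_0,\dots,p_k\in\Gamma$, amplitudes $|\beta_j|\le Z$ and probabilities $\mu_j$ summing to one such that

$$\Psi(q)=\sum_{j=0}^k\mu_j\operatorname{Re}\frac{\beta_j}{p_j-q}$$

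satisfies $\Phi(q)-\Psi(q)=O(q^k)$ as real $q\to0$.

The proof, given in the Appendix, applies Cauchy's formula to $\Phi(q)\big(1-\tanh^{2k}(\sqrt{\tau q}/4)\big)$. The first factor is tiny on the part of $\Gamma$ near zero. The second is tiny on the rest of $\Gamma$, unless $k$ is exponential in $\nu$.

*Proof of Proposition 1.* The function $(1+\nu^2/8)e^{-\nu/60}$ is bounded. We can therefore choose $c_0\le1/e$ so that the hypothesis on $k$ implies

$$Z\,(1+\nu^2/8)\le1/200 . \tag{8}$$

Since $k\ge1$, we also have $\varepsilon\tau\ge100$ and $\tau\ge200$.

Take the ramp and the $k+1$ rotors given by Lemma 3. Add two lanes of unit cost states $e_r^+$ and $e_r^-$, with levels $1\le r\le\tau$. The intended move from $e_r^\pm$ leads to $e_{r-1}^\pm$. A slip leads to a state of level $\tau$ with probability $(r-1)/\tau$, and to $g$ otherwise. From the $+$ lane, that state is $(\tau,0)$ on the ramp. From the $-$ lane, it is the state $o$ of rotor $j$ with probability $\mu_j$.

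Finally, give $s_0$ two deterministic actions. Action $+$ leads to $e_\tau^+$ at cost $1$, and action $-$ leads to $e_\tau^-$ at cost $1+\eta$. No transition enters $s_0$, so Lemma 1 applies to the rest of the map. There are at most $(k+2)\tau^2$ states.

The probability of passing from $e_r^\pm$ into the ramp or a rotor satisfies $T_0=0$ and $T_r=(1-q)T_{r-1}+q(r-1)/\tau$. Hence

$$T_r(q)=\frac1\tau\sum_{i=0}^{r-1}\big(1-(1-q)^i\big),$$

and

$$V_q(e_r^+)=r+\eta T_r(q)\Phi(q),\qquad V_q(e_r^-)=r+\eta T_r(q)\Psi(q). \tag{9}$$

*Part 1.* The bound on the time follows from (3). By (6), $|p_j/(p_j-\varepsilon)|\le1+\nu^2/8$. So (7) and (8) put all costs and reduced costs of the rotors within $\eta/100$ of $1$.

On the lanes, $0\le T_r-T_{r-1}\le1/\tau$, $\Phi(\varepsilon)\ge0$ and $|\Psi(\varepsilon)|\le Z\tau/8\le\tau/1600$. Their reduced costs are therefore at least $1-\eta/1600$. The ramp was checked above, and at $s_0$ the reduced costs equal the costs.

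*Part 3.* We have $T_\tau(\varepsilon)\ge1-1/(\varepsilon\tau)\ge0.99$, and (5) gives $\Phi(\varepsilon)\ge0.49\tau$. Thus action $+$ costs at least $1+\tau+0.48\eta\tau$ in total, while action $-$ costs at most $1+\tau+0.01\eta\tau$.

On the other hand, (9) and Lemma 3 give $V_q(e_\tau^+)-V_q(e_\tau^-)=O(q^k)$. By (2), each of $v_0,\dots,v_{k-1}$ takes equal values at $e_\tau^+$ and $e_\tau^-$. By Lemma 1, so do all returned labels and $d_{k+1}$. Every returned tree and every greedy policy therefore selects action $+$, whose first step is cheaper.

*Part 2.* Away from $s_0$, both $F(0)$ and $V^\star$ are within $\eta h$ of $h$. Since $P_\varepsilon h\le(1-1/\tau)h$, the error after $3\tau$ sweeps is at most $2e^{-3}\eta h<0.1\eta\tau$. The greedy policy then selects action $-$.

*Part 4.* The weights at $s_0$ equal its costs. Elsewhere, let $B_i$ be the largest value of $|w_{d_j}-1|$ over calls $j\le i$. Then $B_1\le\eta$. As long as $B_i\le1$, no weight is clipped and $\|F(d_j)-h\|_\infty\le\tau B_i$ for $j\le i$.

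By (3), multiples of $h$ do not affect the weights. Hence $B_{i+1}\le\eta+2\varepsilon\Lambda\tau B_i$. Induction gives $B_k\le\eta(2\Lambda\tau)^{k-1}\le1$. ∎

### C. A Matching Span Method

**Proposition 2 (Upper bound for a fixed policy).** Consider a map with one action per state. Suppose that the costs lie in $[1,\kappa]$, the reduced costs are at least $1$, and $V^\star\le\tau$ with $\tau\ge2$. Let $A=\sqrt{20\varepsilon\tau+10}$ and $\delta\in(0,1)$. Some span method queries only positive weights and computes $d$ with $|d-V^\star|\le\delta V^\star$ in

$$\big\lceil e^{3A}\big(3A+\ln(4\kappa/\delta)\big)\big\rceil$$

calls.

The proof is in the Appendix. To compare the two bounds, take $\eta=4$ in Proposition 1, delete $s_0$, and double all costs. The resulting map satisfies the hypotheses above, with $\kappa=10$ and with $10\tau$ in place of $\tau$. Its two lane entrances receive equal labels, although their values differ by a factor greater than two.

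Consequently, for large $\varepsilon\tau$, the worst case number of calls that unclipped span methods need to evaluate such a policy within a relative error of $1/4$ is

$$\exp\big(\Theta(\sqrt{\varepsilon\tau})\big).$$

## V. Examples for DORA

For clipped runs, Proposition 1 uses a cost variation that shrinks with $k$. The two examples in this section analyze iteration (1), with clipping, and give losses that do not shrink.

### A. Failure of Every Damping Schedule

**Proposition 3 (No convergence).** For every $\varepsilon_0\in(0,\frac12]$, there are $\sigma$, $R$ and $c$ on $O(\varepsilon_0^{-2})$ states with the following properties.

1. All costs and reduced costs lie in $[\frac34,\frac52]$ at every slip probability.
2. Fix any sequence $\alpha_i\in[0,1]$. For all but countably many $\varepsilon\in[\frac34\varepsilon_0,\varepsilon_0]$, iteration (1) does not converge to $V^\star$.
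3. If also $\sum_i\alpha_i=\infty$, then for these $\varepsilon$ infinitely many calls return a policy that is suboptimal by at least $1/4$ at some state.

*Proof.* Let $\tau$ be the least even integer that is at least $128/\varepsilon_0$. Take the rotor with a pole $p\in\Gamma$ of modulus $\varepsilon_0/4$. By (6), $\operatorname{Re}p\ge|p|/2$. Hence $\operatorname{Re}(\varepsilon/p)\ge3/2$ throughout the stated interval.

Lemma 2 gives $Nx=x/p$, so there is a nonzero row vector $\ell$ with $\ell N=\ell/p$. Choose $c$ with $\ell v_0\ne0$, and so close to $\mathbf 1$ that all costs and reduced costs lie in $[\frac34,\frac54]$ for all $q\in[0,1]$. This is possible because the first condition excludes only a proper subspace, and unit costs give $w^\star=\mathbf 1$. By (2),

$$\ell V^\star=\frac{\ell v_0}{1-\varepsilon/p},$$

which is not a polynomial in $\varepsilon$.

Each call has finitely many possible sets of clipped weights. For fixed $i$, the quantity $\ell d_i$ therefore agrees, at every $\varepsilon$, with one of finitely many polynomials in $\varepsilon$. It can equal $\ell V^\star$ for only finitely many $\varepsilon$. Outside a countable set, the error $E_i=\ell(d_i-V^\star)$ is thus nonzero for all $i$.

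Whenever call $i$ is unclipped,

$$\ell\big(F(d_i)-V^\star\big)=\frac{\varepsilon}{p}E_i,\qquad |E_{i+1}|=\Big|1-\alpha_i+\alpha_i\frac{\varepsilon}{p}\Big|\,|E_i|\ge\Big(1+\frac{\alpha_i}2\Big)|E_i|. \tag{10}$$

If $d_i\to V^\star$, then all late calls are unclipped. By (10), $|E_i|$ is eventually positive and nondecreasing, which contradicts convergence.

Now let $\sum_i\alpha_i=\infty$, and suppose that all weights eventually remain in $[\frac12,\frac32]$. Then $F(d_i)$ is bounded, while (10) forces $|E_i|\to\infty$. This contradicts the first identity in (10). So infinitely many calls have a weight outside that interval.

To turn this into a policy error, add one new state for each rotor state $s$ and each $\theta\in\{\frac12,\frac32\}$. It moves deterministically to $s$ at cost $1$, or to $\sigma(s)$ at cost $1+\theta$. No transition enters the new states. The returned tree decides by comparing the clipped weight of $s$ with $\theta$, while the optimal policy compares $w^\star(s)\in[\frac34,\frac54]$ with $\theta$. If the weight lies outside $[\frac12,\frac32]$, one of the two decisions is wrong by at least $1/4$. ∎

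### B. A Two Lane Corridor

We now use the grid model of [1]. The free cells are $(j,\pm)$ for $1\le j\le n$, and every move to an adjacent free cell is available. A move slips to each lateral cell with probability $\varepsilon/2$. A slip into a wall leaves the robot in place, at no extra cost. The start is $(n,+)$ and the goal is $(1,+)$. A move is *forward* if it decreases $j$, and it is a *switch* if it changes the lane.

**Proposition 4 (Linearly many calls on a grid).** Let $\varepsilon\le1/10$, and let the damping be a constant $\alpha\in(0,1]$. Give forward moves in lane $+$ the cost $1+\varepsilon\alpha/16$, and give all other moves the cost $1$. Then all reduced costs are at least $0.74$, and no call of DORA is clipped. Nevertheless, for $1\le k\le\alpha\varepsilon n/70$, the policy $\pi$ returned by call $k$ satisfies

$$J^\pi(s_0)\ge V^\star(s_0)+\varepsilon n/8 .$$

Since $V^\star(s_0)\le1.2n$ in this range, the relative loss does not decrease with the length. The proof is in the Appendix. It shows that the oracle accumulates a small error in the lane difference along the corridor, until it orders a switch at every cell of one lane. The next call does the same to the other lane.

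## VI. Discussion

### A. Role of the Number of Slips

The parameter in both main bounds is $\varepsilon\tau$, which bounds the expected number of slips in an episode. When it is bounded, Proposition 2 evaluates a policy with a number of calls independent of the size of the map. The warehouse in [1] has side $20$ and default slip $0.1$, so a typical route involves only a few slips. Our results are consistent with those experiments. They show that the reduced cost condition alone does not carry a fixed call count over to long routes.

### B. Compute and Deployment

The regret analysis of [1] starts from a converged inner loop. Proposition 3 shows that damping cannot supply this loop in general, even with exact costs and strictly positive reduced costs. Proposition 1 shows that other linear step rules can be exponentially slow.

The hard maps themselves are easy for value iteration. A planner can therefore escape the lower bound by leaving the span of the oracle outputs, for example by interleaving Bellman backups.

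### C. Limitations

First, the factor of two in Proposition 1 is proved only for unclipped runs. For clipped runs we need bounded coefficients and a small $\eta$. We prove no exponential bound for methods that exploit clipping through unbounded coefficients.

Second, the exponential bound uses nonlocal slips and a number of states exponential in $\sqrt{\varepsilon\tau}$. Many states are unavoidable, because Lemma 1 and the Cayley–Hamilton theorem evaluate a policy on $n$ states with $n$ calls. For planar grids we prove only Proposition 4.

Third, the matching upper bound concerns a fixed policy. We do not know whether span methods attain it when actions must also be optimized. We have not tried to optimize the constants, and $c_0$ is very small.

## VII. Conclusion

Nonnegative reduced costs make the optimal value a fixed point of the Dijkstra oracle, but they do not make that point easy to reach. Without clipping, linear combinations of oracle outputs amount to extrapolation from zero slip. On general maps, this extrapolation can require $\exp(\Omega(\sqrt{\varepsilon\tau}))$ calls where value iteration needs $O(\tau)$ sweeps. The exponent is attained for a fixed policy with reduced costs bounded away from zero. The worst case number of calls for span methods on planar maps remains open.

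## References

[1] M. Arief, A. Akarma and A. A. A. Irfan, "Dijkstra as an oracle for online stochastic shortest path navigation with provable guarantees," arXiv:2608.17703, 2026.

[2] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Math. Oper. Res.*, vol. 16, 1991.

[3] A. Vladimirsky, "Label-setting methods for multimode stochastic shortest path problems on graphs," *Math. Oper. Res.*, vol. 33, 2008.

[4] M. E. Gaspard and A. Vladimirsky, "Monotone causality in opportunistically stochastic shortest path problems," arXiv:2310.14121, 2023.

[5] J.-M. Mirebeau and Y. Mouheb, "A narrow band method for non-causal discretizations of anisotropic eikonal equations, with adaptive width, sub- and super-solution construction, and quasi-linear complexity," arXiv:2611.17947, 2026.

[6] A. Rakhsha, A. Wang, M. Ghavamzadeh and A.-m. Farahmand, "Operator splitting value iteration," *NeurIPS*, 2022.

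[7] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Oper. Res.*, vol. 71, 2023.

[8] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," *NeurIPS*, 2023.

[9] A. Greenbaum, V. Pták and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.*, vol. 17, 1996.

[10] W. Niethammer and R. S. Varga, "The analysis of k-step iterative methods for linear systems from summability theory," *Numer. Math.*, vol. 41, 1983.

[11] T. A. Driscoll, K.-C. Toh and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, vol. 40, 1998.

[12] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[13] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numer. Math.*, vol. 60, 2020.

[14] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

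[15] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

## Appendix: Formal Statements and Proofs

### A. Proof of Lemma 3

Define

$$H(q)=\tanh^2\big(\sqrt{\tau q}/4\big),\qquad f(q)=\Phi(q)\big(1-H(q)^k\big).$$

The function $H$ does not depend on the choice of square root, and $H(0)=0$. So $f$ and $\Phi$ have the same first $k$ Taylor coefficients.

First, we bound $H$. Let $p$ lie on or inside $\Gamma$. Put $\xi=\sqrt{\tau|p|}$ and $z=\sqrt{\tau p}/4$. Since $|p|-\operatorname{Re}p=2(\operatorname{Im}\sqrt p)^2$, (6) gives $|\operatorname{Im}z|\le1/\sqrt2<\pi/4$. Recall that

$$|\cosh z|^2=\sinh^2(\operatorname{Re}z)+\cos^2(\operatorname{Im}z),\qquad|\sinh z|^2=\sinh^2(\operatorname{Re}z)+\sin^2(\operatorname{Im}z).$$

Hence $H$ is analytic on and inside $\Gamma$, and $|H|\le1$ there. Also $|\cosh z|^2\ge e^{2|\operatorname{Re}z|}/4$ and $2|\operatorname{Re}z|\ge\xi/2-\sqrt2$. It follows that

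$$|1-H(p)^k|\le k\,|1-H(p)|=\frac{k}{|\cosh z|^2}\le17k\,e^{-\xi/2}. \tag{11}$$

Second, we bound $\Phi$ on $\Gamma$. The binomial theorem and (4) give

$$|\Phi(p)|\le\tau(1+16/\tau)^\tau\le\tau e^{16}.$$

Using $\binom ti\le\binom tb\binom{t-b}{i-b}$, they also give

$$|\Phi(p)|\le\tau e^{16}\binom\tau b|p|^b\le\tau e^{16}\,(e\xi^2/b)^b .$$

If $\xi\le\nu/4$, then $e\xi^2/b\le e/8<1/e$, so $|\Phi(p)|\le\tau e^{16}e^{-b}\le\tau e^{16}e^{-\nu/10}$. If $\xi>\nu/4$, then $e^{-\xi/2}\le e^{-\nu/10}e^{-\xi/10}$. In both cases, (11) yields

$$|f(p)|\le17e^{16}k\tau\,e^{-\nu/10}e^{-\xi/10}.$$

The curve $\Gamma$ is convex, so its part within distance $s$ of the origin has length at most $2\pi s$. Integration by parts gives

$$\oint_\Gamma e^{-\xi/10}\,|dp|\le2\pi\int_0^\infty e^{-\sqrt{\tau s}/10}\,ds=\frac{400\pi}{\tau}.$$

Therefore $\frac1{2\pi}\oint_\Gamma|f|\,|dp|\le Z$.

Third, we pass to finitely many poles. Write the complex measure $f(p)\,dp/(2\pi\mathrm i)$ as $\beta(p)\,\mu(dp)$, where $\mu$ is a probability measure on $\Gamma$ and $|\beta(p)|\le Z$. By Cauchy's formula, for $i<k$ the $i$th Taylor coefficient of $\Phi$, which is real, equals

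$$\int\operatorname{Re}\big(\beta(p)\,p^{-i-1}\big)\,\mu(dp).$$

The vector of these $k$ coefficients thus lies in the convex hull of the compact set

$$\Big\{\big(\operatorname{Re}(\beta p^{-i-1})\big)_{0\le i<k}:\ p\in\Gamma,\ |\beta|\le Z\Big\}\subset\mathbb R^k .$$

By Carathéodory's theorem, it is a convex combination of $k+1$ points of this set. Since $1/(p-q)=\sum_iq^ip^{-i-1}$, these points define the required $\Psi$. ∎

### B. Proof of Proposition 2

Write $V=V^\star$ and $\varepsilon_1=\varepsilon+1/(2\tau)\le3/4$. The vector $V-P_qV$ is affine in $q$. It equals $w^\star\ge\mathbf 1$ at $q=0$, and $c\ge\mathbf 1$ at $q=\varepsilon$. The entries of its slope are at most $\tau$ in absolute value. Hence

$$P_qV\le V-\tfrac12\mathbf 1\qquad\text{for }0\le q\le\varepsilon_1 .$$

Now let $q$ be complex, with $|q|\le\varepsilon_1$ and $\varrho:=|q|+|1-q|\le1+1/(4\tau)$. The entries of $P_q$ are bounded in modulus by those of $B=\varrho P_{|q|/\varrho}$. Moreover,

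$$BV\le\varrho\big(V-\tfrac12\mathbf 1\big)\le V-\tfrac14\mathbf 1 .$$

Thus $\sum_iB^i\mathbf 1\le4V$. It follows that $I-P_q$ is invertible and $|V_q|\le4\kappa V$.

Define

$$\psi(z)=\frac1{20\tau}\operatorname{artanh}^2\big(\sqrt z\,\tanh A\big).$$

This function is analytic on the closed unit disc, vanishes at $0$, and has nonnegative Taylor coefficients. So $q=\psi(z)$ satisfies $|q|\le\psi(1)=\varepsilon_1$ on that disc. Since $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ on the open unit disc, we also have

$$|q|-\operatorname{Re}q\le\frac{\pi^2}{160\tau}<\frac1{16\tau}.$$

The identity $|1-q|^2=(1-|q|)^2+2(|q|-\operatorname{Re}q)$ now gives

$$|q|+|1-q|\le1+\frac{|q|-\operatorname{Re}q}{1-|q|}\le1+\frac1{4\tau}.$$

Therefore $V_{\psi(z)}=\sum_iu_iz^i$ is analytic on the disc, and Cauchy's estimate gives $|u_i|\le4\kappa V$. Because $\psi(0)=0$, each $u_i$ is a real linear combination of $v_0,\dots,v_i$. By Lemma 1, $k$ calls provide $u_0,\dots,u_{k-1}$.

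Let $A_0=\sqrt{20\varepsilon\tau}$ and $\rho=(\tanh A_0/\tanh A)^2$, so that $\psi(\rho)=\varepsilon$. Since $A-A_0\ge5/A$,

$$1-\rho\ge\tanh A-\tanh A_0\ge(A-A_0)e^{-2A}\ge e^{-3A}.$$

The vector $d=\sum_{i<k}u_i\rho^i$ satisfies $|d-V|\le4\kappa V\rho^k/(1-\rho)$. This is at most $\delta V$ for the stated $k$. ∎

### C. Proof of Proposition 4

Put $\theta=\alpha/16$.

First, we bound the weights. Suppose that $d$ differs by at most $1.3$ between adjacent cells. Every slip ends within two moves of the intended cell, so all weights lie in $[0.74,1.27]$. Then $F(d)$ satisfies the same bound on adjacent cells, and by induction so does every iterate.

The bound also holds for $V^\star$. Indeed, steering toward a given cell decreases the distance to it by at least $1-2\varepsilon$ per step in expectation. An adjacent cell is therefore reached at expected cost at most $(1+\varepsilon\theta)/(1-2\varepsilon)<1.3$. This proves the claims about clipping and reduced costs.

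A shortest path never moves backward. Returning to the same column in the other lane would take at least three moves, which cost more than one switch.

Second, we follow the iterates. Let $B=\lceil32/(\alpha\varepsilon)\rceil+3$. We claim that after $i$ calls the labels have the form

$$d(j,\pm)=m_i+m_i'\,j\pm u_i/2\qquad\text{for } iB+1\le j\le n-i, \tag{12}$$

where $u_0=0$ and

$$u_{i+1}=(1-\gamma)u_i+\alpha\operatorname{sgn}(\theta-u_i),\qquad\gamma=\alpha(1-\varepsilon). \tag{13}$$

Let $\chi=\alpha/(2-\gamma)>\alpha/2$. Recursion (13) maps $[-\chi,0]$ into $[\chi,\alpha]$, and maps $[\chi,\alpha]$ into $[-\chi,0]$. Hence $|\theta-u_i|\ge\alpha/16$ for all $i$.

The claim holds for $i=0$. Assume it for $i$. On the interior columns of the range (12), the next call has constant forward weights in each lane. The forward weight in lane $+$ exceeds the one in lane $-$ by $\varepsilon(\theta-u_i)$. A switch out of lane $\pm$ has weight $1\pm\varepsilon u_i$.

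Let $U_j=F(d)(j,+)-F(d)(j,-)$. The shortest path recursion shows that $U_j$ is the projection of $U_{j-1}+\varepsilon(\theta-u_i)$ onto the interval $[\varepsilon u_i-1,\varepsilon u_i+1]$. This interval has length $2$, and each step has size at least $\alpha\varepsilon/16$. Thus, on all columns from $(i+1)B+1$ to $n-i-1$,

$$U_j=\varepsilon u_i+\operatorname{sgn}(\theta-u_i).$$

On these columns the tree moves forward in one lane and strictly prefers to switch in the other. The returned labels are affine there, with a common slope. Damping gives (12) and (13) for $i+1$.

Third, we compare costs. Since $B+1\le33/(\alpha\varepsilon)$, the policy of call $k$ has this switching pattern on at least $n-k(B+1)\ge n/2$ interior columns. The robot visits each of them. On its first visit, it either switches at once, or slips into the switching lane with probability $\varepsilon/2$ and then switches. So it commands at least $\varepsilon n/4$ switches on these columns in expectation.

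These switches make no expected progress in $j$, and no command makes more than $1-\varepsilon$. Therefore

$$J^\pi(s_0)\ge\frac{n-1}{1-\varepsilon}+\frac{\varepsilon n}4 .$$

Always moving forward until column $1$, and then moving to the goal, gives

$$V^\star(s_0)\le\frac{(n-1)(1+\varepsilon\theta)}{1-\varepsilon}+1.3 .$$

The difference is at least $0.18\varepsilon n-1.3$. Since $k\ge1$ implies $\varepsilon n\ge70$, this is at least $\varepsilon n/8$. ∎
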